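\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\1{{\mathbf 1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\large\sc Slow mixing and non-mixing of contractive\\ log-linear Poisson-INGARCH(1,1) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{center}{\bf Abstract}\end{center}
We consider stationary Poisson counts with intensities
$\log\lambda_{t+1}=a\log\lambda_t+b\log(1+Y_t)+Z_t$, where $a\ne0$, $|a|+|b|<1$, and the covariates are i.i.d.\ with a finite moment of some positive order. Let $U=Z_0^+$ if $a>0$ and $U=|Z_0|$ if $a<0$. For discrete covariates of finite entropy we prove that $(Y_t,Z_t)_t$ is absolutely regular if $\E U<\infty$, and not even strongly mixing otherwise. In the first case the mixing rate is $\E(U-n)^+$, up to constant factors, a rescaling of $n$ and an exponentially small term. For lattice covariates with $\E U<\infty$, the counts alone are geometrically absolutely regular exactly when $U$ has an exponential moment. It follows that the geometric rate stated by Doukhan, Leucht and Neumann fails for $a<0$, where their hypotheses allow arbitrarily slow mixing.

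\medskip
\noindent{\sl 2020 Mathematics Subject Classification:} Primary 60G10; secondary 60J05.

\section{Introduction}

The log-linear Poisson autoregression of \citet{FT11} is a standard model for time series of counts. It permits coefficients and covariates of either sign, since the recursion acts on the logarithm of the intensity. Much of the statistical theory for such series rests on mixing conditions. The intensity of an INGARCH process need not be mixing, but \citet{Neu11} showed that the counts can be absolutely regular nevertheless: Poisson noise hides the fine details of the intensity in which the remote past is stored. \citet{DLN22} extended the underlying coupling method to models with covariates. For the contractive log-linear model, their Proposition~3.1(ii) states that counts and covariates are jointly absolutely regular at a geometric rate if $\E|Z_0|<\infty$ and $\E e^{2Z_0}<\infty$.

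We ask how far these moment conditions can be relaxed. Any moment of positive order yields a stationary process which forgets its starting value geometrically fast on the logarithmic scale, so one might expect the exponential moment to be dispensable. For covariates with a density of bounded variation this is true. For discrete covariates it is false. A covariate of size $x$ produces a count of size about $e^x$, and this count reveals the log-intensity up to an error of about $e^{-x/2}$. The state $n$ steps earlier enters with weight $a^n$. A single covariate of order $n$ therefore exposes a memory of length $n$, although its effect on the level of the series fades within $O(\log n)$ steps.

We turn this observation into matching upper and lower bounds for the joint process of counts and covariates. They hold in the whole contraction region with $a\neq0$, for i.i.d.\ discrete covariates with finite entropy and some finite moment. In this class we obtain necessary and sufficient conditions for mixing, for polynomial rates and for geometric rates. The lower bounds also disprove the statement quoted above for every $a<0$.

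Section~\ref{S2} contains the assumptions and main results. Section~\ref{S3} presents examples, including the counterexample. Earlier work and open questions are discussed in Section~\ref{S4}, and the proofs are collected in Section~\ref{S5}.

\section{Assumptions and main results}\label{S2}

Let $(Z_t)_{t\in\Z}$ be i.i.d.\ real covariates and, independently, let $(N_t)_{t\in\Z}$ be independent Poisson processes of unit rate. We put $\F_t=\sigma(N_s,Z_s\colon s\le t)$ and consider
\begin{equation}\label{model}
Y_t=N_t(\lambda_t),\qquad \lambda_t=e^{\nu_t},\qquad
\nu_{t+1}=a\,\nu_t+b\log(1+Y_t)+Z_t .
\end{equation}
An intercept can be included in $Z_t$. Our basic condition is the following.

\begin{itemize}
\item[\bf(A1)] $a\ne0$, $\kappa:=|a|+|b|<1$, and $\E|Z_0|^p<\infty$ for some $p\in(0,1]$.
\end{itemize}

Under (A1) there is a unique stationary solution with $\F_{t-1}$-measurable $\nu_t$; see Section~\ref{S5}. We always work with this solution and write $X_t=(Y_t,Z_t)$. For $\sigma$-algebras $\mathcal A,\mathcal B$, let
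\begin{align*}
\alpha(\mathcal A,\mathcal B)&=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\P(A\cap B)-\P(A)\P(B)|,\\
\beta(\mathcal A,\mathcal B)&=\E\sup_{B\in\mathcal B}|\P(B\mid\mathcal A)-\P(B)|.
\end{align*}
We denote by $\alpha^X(n)$ and $\beta^X(n)$ these coefficients for $\sigma(X_t\colon t\le0)$ and $\sigma(X_t\colon t\ge n)$, and likewise for $Y$ and $\lambda$. A process is strongly mixing if $\alpha(n)\to0$ and absolutely regular if $\beta(n)\to0$. Always $2\alpha\le\beta\le1$ and $\alpha\le1/4$, and clearly $\beta^Y(n)\le\beta^X(n)$.

A large positive covariate causes a large count at the next step. If $a<0$, a large negative covariate does so two steps later. This suggests the quantities
\[
U_t=\begin{cases}Z_t^+&\text{if }a>0,\\ |Z_t|&\text{if }a<0,\end{cases}
\qquad\qquad R(x)=\E(U_0-x)^+ .
\]

To bound $\beta^X(n)$ from below we construct a test of independence between past and future. If the covariates are discrete, $\nu_n-a^n\nu_0$ lies in a countable set. If $\E U_0<\infty$ and the next condition holds, it lies with high probability in a set of only $e^{O(n)}$ points.

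\begin{itemize}
\item[\bf(A2)] $Z_0$ is discrete and $-\sum_z\P(Z_0=z)\log\P(Z_0=z)<\infty$.
\end{itemize}

The past determines $\nu_0$. If $U_t$ exceeds a large multiple of $t$ for some $t\ge n$, the future determines $\nu_n$ up to $e^{-Kn}$, with $K$ as large as we wish. We then check whether $\nu_n-a^n\nu_0$ is that close to the finite set. The main step, Lemma~\ref{L.anti}, shows that an independent pair is unlikely to pass this check. It needs no arithmetic assumption on $a$ or $b$.

If only the counts are observed, we need a large count in the past as well, and we have to guess the covariates, including the large ones. For this we assume a little more.

\begin{itemize}
\item[\bf(A3)] $Z_t=d+\theta Q_t$ with constants $d\in\R$, $\theta>0$ and integer-valued $Q_t$.
\end{itemize}

Under (A1), condition (A3) implies (A2), because $\E\log(1+|Q_0|)<\infty$. Throughout, $c$ and $C$ are positive finite constants which depend only on $a$, $b$ and the law of $Z_0$. They may change from line to line.

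\begin{thm}\label{T1}
Suppose that (A1) holds and $\E U_0<\infty$. Then the following bounds hold for all $n\in\N$.
\begin{itemize}
\item[(i)] $\beta^X(n)\le C\,R(cn)+Ce^{-cn}$.
\item[(ii)] Under (A2), $\beta^X(n)\ge c\,R(Cn)$.
\item[(iii)] Under (A3), $\beta^Y(n)\ge\frac12\big(n\,\P(U_0>Cn)\big)^2-Ce^{-cn}$.
\end{itemize}
\end{thm}

When the mean is infinite, the future of $X$ determines the intensity exactly, and the Poisson noise no longer helps.

\begin{thm}\label{T2}
Suppose that (A1) holds and $\E U_0=\infty$. Let $n\ge2$.
\begin{itemize}
\item[(i)] $\alpha^X(n)=\alpha^\lambda(n-1)$ and $\beta^X(n)=\beta^\lambda(n-1)$.
\item[(ii)] If $Z_0$ is discrete, then $\alpha^X(n)=1/4$ and $\beta^X(n)=1$.
\end{itemize}
\end{thm}

\begin{cor}\label{C1}
Suppose that (A1) and (A2) hold.
\begin{itemize}
\item[(i)] Absolute regularity of $X$, strong mixing of $X$ and $\E U_0<\infty$ are equivalent.
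\item[(ii)] For $r>1$, $\sum_n n^{r-2}\beta^X(n)<\infty$ if and only if $\E U_0^r<\infty$.
\item[(iii)] $\beta^X(n)$ decays geometrically if and only if $\E e^{\epsilon U_0}<\infty$ for some $\epsilon>0$. If (A3) holds and $\E U_0<\infty$, the same is true of $\beta^Y(n)$.
\end{itemize}
\end{cor}

\section{Examples}\label{S3}

\subsection{Rounded covariates}
The lower bounds do not extend to arbitrary laws of $Z_0$.

\begin{prop}\label{P1}
If (A1) holds and $Z_0$ has a density of bounded variation, then $\beta^X(n)\le Ce^{-cn}$.
\end{prop}

Student covariates with $\gamma>0$ degrees of freedom therefore give a geometric rate. Now round them to any fixed number of decimal places before they enter \eqref{model}. If $\gamma>1$, Theorem~\ref{T1} yields, for large $n$,
\begin{equation}\label{poly}
c\,n^{1-\gamma}\le\beta^X(n)\le C\,n^{1-\gamma},\qquad
c\,n^{2-2\gamma}\le\beta^Y(n)\le C\,n^{1-\gamma}.
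\end{equation}
If $\gamma\le1$, for instance for rounded Cauchy covariates, then $\beta^X(n)=1$ for all $n$.

\subsection{Non-positive covariates}
Integrable non-positive covariates satisfy both moment conditions of \citet[Proposition~3.1]{DLN22}. For $a<0$ these conditions imply no rate at all.

\begin{cor}\label{C2}
Let $a<0$ and $|a|+|b|<1$, and let $(\epsilon_n)$ be a positive sequence tending to zero. There is a law of $Z_0$ on $\{0,-1,-2,\dots\}$ with $\E|Z_0|<\infty$ such that
\[
\lim_{n\to\infty}\beta^X(n)/\epsilon_n=\infty\qquad\text{and}\qquad
\limsup_{n\to\infty}\beta^Y(n)/\epsilon_n=\infty .
\]
\end{cor}

\subsection{Counts which are not strongly mixing}
Theorem~\ref{T1}(i) cannot be improved in general by discarding the covariates and passing to strong mixing coefficients.

\begin{prop}\label{P2}
Suppose that (A1) holds, $b=0$, $1/a\in\Z$, and $Z_0$ is integer-valued. Then
\[
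\alpha^Y(n)\ge c\min\{1,R(Cn)\}-Ce^{-cn}\qquad\forall n\in\N .
\]
In particular, the count process is not strongly mixing if $\E U_0=\infty$.
\end{prop}

\section{Relation to previous work and possible perspectives}\label{S4}

The closest earlier result is Proposition~3.1(ii) of \citet{DLN22}; statements and numbering refer to the arXiv version. For $a>0$, Theorem~\ref{T1}(i) confirms its conclusion under weaker conditions: some exponential moment of $Z_0^+$ and some moment of $Z_0^-$ suffice. By Corollary~\ref{C1}, the exponential moment cannot be dropped. For $a<0$, the proof in that paper fails at the drift inequality $\E(\lambda_{t+1}^2\mid\lambda_t)\le C_0\lambda_t^2+C_2$. The left-hand side is at least a positive multiple of $\lambda_t^{2a}e^{-\lambda_t}$, which is unbounded near zero. Absolute regularity itself remains true under the hypotheses of that proposition, and an exponential moment of $|Z_0|$ restores the geometric rate. Our counterexample does not concern their results on linear models.

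Ergodicity of the log-linear model without covariates was studied by \citet{FT11} and \citet{DDM13}. \citet{Tru23} gave upper bounds for strong mixing coefficients of linear and log-linear INGARCH models with dependent covariates. Upper bounds for related count processes are due to \citet{Neu11}, \citet{DN19}, \citet{DNT23} and \citet{LN25}. Recently, \citet{LZ26} proved a polynomial lower bound for softplus models at a unit root. There the recursion is not contractive and slow mixing comes from long excursions. We know of no earlier lower bounds of the present kind for the observations of a contractive model.

That an autoregression with discrete innovations can fail to be strongly mixing is classical; see \citet{And84} and, for INGARCH intensities, \citet[Remark~3]{Neu11}. Our use of reduction modulo one and of characteristic functions follows the tradition of such examples. The new point is that the defect passes through the Poisson noise, at a rate fixed by the tail of the covariates. The contraction \eqref{contr} and the coupling behind Theorem~\ref{T1}(i) are taken from \citet{DLN22}; we add a truncation. Proposition~\ref{P1} is a standard smoothing argument, and Lemma~\ref{L.dec} is a $\tau$-dependence estimate in the spirit of \citet{DP04}. The local changes of a path in Lemmas~\ref{L.anti} and~\ref{L.atom} resemble the finite energy arguments of percolation theory.

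We have not closed the gap for $\beta^Y$ in \eqref{poly}. Proposition~\ref{P2} shows that the upper bound is attained for some parameters, and we do not know whether the lower bound is attained for others. It would also be interesting to find the exact rate for singular continuous covariates.

\section{Proofs}\label{S5}

We assume (A1) throughout and write
\[
L_t=\log(1+Y_t),\qquad W_t=bL_t+Z_t,\qquad \chi=\log(1/|a|),\qquad \varphi(x)=\min\{1,x^+\}.
\]
We begin with some basic facts. If $Y\sim\mathrm{Pois}(\lambda)$, then
$\frac{d}{d\lambda}\E\log(1+Y)=\E\log\frac{Y+2}{Y+1}\le\E\frac1{Y+1}\le\frac1\lambda$.
Since $N_t$ is non-decreasing, two solutions of \eqref{model} started at time $s$ from $x$ and $x'$, and driven by the same $(N_t,Z_t)$, satisfy
\begin{equation}\label{contr}
\E|L_t-L_t'|\le\E|\nu_t-\nu_t'|\le\kappa^{t-s}|x-x'|,\qquad t\ge s .
\end{equation}
By Jensen's inequality, $\E|\nu_t-\nu_t'|^p\le\kappa^{p(t-s)}|x-x'|^p$. Hence the solutions started from $0$ at time $s$ converge in $L^p$ as $s\to-\infty$, and the limit is the unique adapted stationary solution; cf.\ \citet{WS04}. It satisfies $\E|\nu_0|^p<\infty$. Being a function of an i.i.d.\ sequence, it is ergodic under every power of the shift.

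Iterating \eqref{model} gives
\begin{equation}\label{iter}
\nu_t=a^{t-s}\nu_s+\sum_{u=s}^{t-1}a^{t-1-u}W_u,\qquad s\le t .
\end{equation}
Letting $s\to-\infty$, we see that $\nu_t$ is a.s.\ a function of $(X_u)_{u<t}$. Given $\nu_0$, the vector $(X_0,\dots,X_{m-1})$ has, for discrete $Z_0$, the probability mass function
\begin{equation}\label{pmf}
\prod_{t=0}^{m-1}\P(Z_0=z_t)\,\frac{\exp(y_t\nu_t-e^{\nu_t})}{y_t!},
\end{equation}
where $\nu_t$ is computed from \eqref{iter}. By the Markov property, for $n\ge2$,
\begin{equation}\label{markov}
\beta^X(n)\le\beta(\sigma(\nu_1),\sigma(\nu_n))=\beta^\lambda(n-1),
\end{equation}
and the same holds for $\alpha$. The coefficient $\beta$ is the total variation distance between the joint law and the product of the marginals \citep[Chapter~3]{Bra07}. So for any $[0,1]$-valued function $\Psi$ of past and future,
\begin{equation}\label{test}
\beta(n)\ge\E\Psi-\widetilde\E\Psi,
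\end{equation}
where past and future are independent under $\widetilde\E$. Finally, for $\rho>0$,
\begin{equation}\label{sum}
\rho\sum_{t>n}\P(U_0>\rho t)\le R(\rho n)\le\rho\sum_{t\ge n}\P(U_0>\rho t).
\end{equation}

\begin{lem}\label{L.dec}
Let $\Phi$ be a $[0,1]$-valued measurable function of $(L_t)_{t\ge k+n}$ which is $1$-Lipschitz for the $\ell^1$-distance. If $H$ is $\F_k$-measurable and $|H|\le1$, then $|\E[H\Phi]-\E H\,\E\Phi|\le Ce^{-cn}$.
\end{lem}

\begin{proof}
Compute $\Phi'$ from the solution restarted from $0$ at time $k+1$. It is independent of $\F_k$. By \eqref{contr},
$\E|\Phi-\Phi'|\le\E\min\{1,\kappa^{n-1}|\nu_{k+1}|/(1-\kappa)\}\le C\kappa^{pn}$.
\end{proof}

\begin{lem}\label{L.growth}
Let $\E U_0<\infty$ and $\epsilon=\frac12\log(1/\kappa)$. Then
\[
\P(\nu_t>1+\epsilon t\text{ for some }t\ge n)\le C\,R(cn)+Ce^{-cn}.
\]
Moreover, $\E L_0<\infty$ and $\sum_{t\ge1}|a|^t(Y_t+\lambda_t)<\infty$ a.s.
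\end{lem}

\begin{proof}
Put $\xi_t=(L_t-\nu_t^+)^+$. Markov's inequality gives $\P(\xi_t>x)\le2e^{-x}$. Let $V_t=\nu_t^+$ if $a>0$ and $V_t=|\nu_t|$ if $a<0$. In both cases
\[
L_t\le V_t+\xi_t,\qquad V_{t+1}\le\kappa V_t+\xi_t+U_t .
\]
Thus $V_0\le\sum_{j\ge1}\kappa^{j-1}(\xi_{-j}+U_{-j})$, which proves $\E L_0<\infty$.

Let $n\ge4$, $m=\lceil n/2\rceil$ and $\delta=(1-\kappa)\epsilon/2$. Consider the event that $V_m\le\kappa^{m-n}$ and $\max\{\xi_s,U_s\}\le\delta s$ for all $s\ge m$. By $\E|\nu_0|^p<\infty$ and \eqref{sum}, it fails with probability at most $CR(cn)+Ce^{-cn}$. On this event we have, for all $t\ge n$, $V_t\le1+\epsilon t$ and
$Y_t+\lambda_t\le2e^{1+(\epsilon+\delta)t}\le2e\,\kappa^{-3t/4}$.
Since $|a|\le\kappa$ and $R(cn)\to0$, the remaining assertions follow.
\end{proof}

The next lemma shows how large covariates reveal the state. Call $t$ an \emph{$x$-shock} if $U_t>8x/|a|$, and let $q(x)=\P(U_0>8x/|a|)$.

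\begin{lem}\label{L.shock}
There is a non-increasing function $\eta$ with $\eta(x)\to0$ as $x\to\infty$ such that the following holds.
\begin{itemize}
\item[(i)] For $x>0$, $\P\big(L_t>x,\ |L_t-\nu_t|>e^{-x/8}\mid\F_{t-1}\big)\le8e^{-x/4}$.
\item[(ii)] Let $I\subset\Z$, $x_t\ge x>0$ for $t\in I$, and $\bar q=\sum_{t\in I}q(x_t)<\infty$. Then
\[
\P\big(\max\{L_{t+1},L_{t+2}\}>x_t\text{ for some }t\in I\big)\ge1-e^{-\bar q}-\bar q\,\eta(x).
\]
\item[(iii)] Let $K>0$, $M=8(K+\chi)$, $m\ge n\ge2$, $I\subset\{m,m+1,\dots\}$ and $\bar q=\sum_{t\in I}q(Mt)<\infty$. Let $G$ be the event that some $t\in I$ is an $Mt$-shock. There is a function $\widehat\nu$ of $(X_t)_{t\ge n}$ with
\[
\P\big(G\cap\{|\widehat\nu-\nu_n|>e^{-Km}\}\big)\le\bar q\,\eta(Mm).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) If $\nu_t\le x/2$, Markov's inequality bounds the conditional probability of $L_t>x$ by $2e^{-x/2}$. If $\nu_t>x/2$, the variable $(1+Y_t)/\lambda_t-1$ has conditional second moment $(\lambda_t+1)/\lambda_t^2\le2e^{-x/2}$. Its modulus exceeds $e^{-x/8}/2$ whenever $|L_t-\nu_t|>e^{-x/8}$, so Chebyshev's inequality applies.

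(ii) The event $\{|a\nu_t+bL_t|\le4x/|a|,\ |Z_{t+1}|\le2x\}$ is independent of $Z_t$, and its probability tends to one as $x\to\infty$. Suppose that it occurs and that $t$ is an $x$-shock. If $Z_t>0$, then $\nu_{t+1}\ge2x$. Otherwise $a<0$ and $\nu_{t+1}\le-4x/|a|$. In that case $Y_{t+1}=0$ except with conditional probability at most $e^{-4x}$, and $Y_{t+1}=0$ implies $\nu_{t+2}\ge2x$. By Chebyshev's inequality, $\sup_{v\ge2x}\P(L_0\le x\mid\nu_0=v)\to0$. Together with (i) at times $t+1$ and $t+2$, this gives a function $\eta$ as stated with the following property. Outside an event of probability at most $q(x)\eta(x)$, if $t$ is an $x$-shock, then
\begin{equation}\label{read}
L_\sigma>x\quad\text{and}\quad|L_\sigma-\nu_\sigma|\le e^{-x/8},
\end{equation}
where $\sigma\in\{t+1,t+2\}$ is the first time at which the larger of the two counts occurs. Since some $t\in I$ is an $x_t$-shock with probability at least $1-e^{-\bar q}$, a union bound gives (ii).

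(iii) On $G$, let $\tau$ be the first $Mt$-shock in $I$ and let $\sigma\in\{\tau+1,\tau+2\}$ be as above. Put
\[
\widehat\nu=a^{n-\sigma}L_\sigma-\sum_{u=n}^{\sigma-1}a^{n-1-u}W_u ,
\]
and put $\widehat\nu=0$ off $G$. By \eqref{iter}, $\widehat\nu-\nu_n=a^{n-\sigma}(L_\sigma-\nu_\sigma)$ on $G$. As $\sigma-n\le\tau$, \eqref{read} with $x=M\tau$ bounds this error by $e^{\chi\tau-M\tau/8}\le e^{-Km}$. A union bound completes the proof.
\end{proof}

We now show that the stationary law gives little mass to a small neighborhood of any set of exponentially many points. The terms in \eqref{iter} are dependent, and we have to exclude that later counts compensate for earlier covariates.

\begin{lem}\label{L.anti}
Let $Z_0$ be discrete and non-degenerate, with $\E U_0<\infty$. For every $h>0$ there is $K>0$ such that
\[
\sup_{F\subset\R,\ \#F\le e^{hn}}\P\big(\dist(\nu_0,F)\le3e^{-Kn}\big)\longrightarrow0\qquad(n\to\infty).
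\]
\end{lem}

\begin{proof}
Fix two atoms $z$ and $z+\Delta$ of $Z_0$, with $\Delta>0$, and an integer $\ell$ with $|a|^\ell\le1/3$. For $m\in\N$, let $J$ be the set of multiples $j$ of $\ell$ in $[0,m)$ such that $Z_j\in\{z,z+\Delta\}$. For $j\in J$ write $Z_j=z+\Delta e_j$ with $e_j\in\{0,1\}$. Let $\mathcal G$ be generated by $\nu_0$, $Y_0,\dots,Y_{m-1}$, the set $J$, and the $Z_t$ with $t\in[0,m)\setminus J$. By \eqref{iter},
\begin{equation}\label{bits}
\nu_t=\bar\nu_t+\Delta\sum_{j\in J,\,j<t}a^{t-1-j}e_j,\qquad0\le t\le m,
\end{equation}
with $\mathcal G$-measurable $\bar\nu_t$. For every choice of the bits $e_j$ we have $|\nu_t-\bar\nu_t|\le B:=\Delta/(1-|a|)$.

By Lemma~\ref{L.growth} there is $T<\infty$ such that the events
\[
E_j=\Big\{Z_j\in\{z,z+\Delta\},\ \sum_{t>j}|a|^{t-1-j}(Y_t+\lambda_t)\le T\Big\}
\]
have positive probability. Call $j\in J$ \emph{good} if
\[
\sum_{j<t<m}|a|^{t-1-j}\big(Y_t+e^{\bar\nu_t+B}\big)\le e^{2B}T .
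\]
The set of good indices is $\mathcal G$-measurable. It contains every multiple $j$ of $\ell$ in $[0,m)$ for which $E_j$ occurs. By the ergodic theorem there is $\rho>0$ such that the event $\Gamma_m\in\mathcal G$ of having at least $\rho m$ good indices satisfies $\P(\Gamma_m)\to1$.

Switch one good bit while keeping $\mathcal G$ and all other bits fixed. The derivative of $v\mapsto yv-e^v$ is at most $y+e^v$ in modulus. So, by \eqref{bits}, the logarithm of \eqref{pmf} changes by at most
\[
\Big|\log\frac{\P(Z_0=z)}{\P(Z_0=z+\Delta)}\Big|+\Delta e^{2B}T .
\]
Hence there is $\zeta>0$, not depending on $m$, such that a good bit takes either value with probability at most $e^{-\zeta}$, given $\mathcal G$ and all other bits. By averaging, this bound persists when we condition on $\mathcal G$ and only some of the other bits. Now condition on $\mathcal G$ and the bits that are not good. On $\Gamma_m$, the chain rule shows that each configuration of the good bits has probability at most $e^{-\zeta\rho m}$.

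If two configurations differ, and $j$ is the last index at which they do, the corresponding values of $\nu_m$ differ by at least
\[
\Delta|a|^{m-1-j}\Big(1-\sum_{i\ge1}|a|^{i\ell}\Big)>\frac\Delta2|a|^m .
\]
Therefore $\P(\Gamma_m\cap\{\nu_m\in I\})\le e^{-\zeta\rho m}$ for every interval $I$ of length at most $\Delta|a|^m/2$. Take $m=\lceil2hn/(\zeta\rho)\rceil$, and take $K$ so large that $6e^{-Kn}\le\Delta|a|^m/2$ for all $n\ge1$. By stationarity, the supremum in the lemma is at most $\P(\Gamma_m^c)+e^{-hn}$.
\end{proof}

The preceding argument is not available for $\E U_0=\infty$. In that case we change the largest count instead of a covariate.

\begin{lem}\label{L.atom}
Let $Z_0$ be discrete. Suppose that $\E U_0=\infty$, or that $b=0$ and $U_0$ is unbounded. Then the law of $\nu_0$ has no atoms.
\end{lem}

\begin{proof}
Suppose that $x$ is an atom of maximal mass $\mu>0$. If $b=0$, then $\mu=\sum_z\P(Z_0=z)\,\P(\nu_0=(x-z)/a)$. So all the infinitely many points $(x-z)/a$ have mass $\mu$, which is impossible.

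Let $b\ne0$. Since $\E U_0=\infty$, there is a sequence of numbers $r\to\infty$ with $q(r)\ge r^{-2}$. Fix $A$ with $e^{-A}<\mu/4$ and put $n=\lceil A/q(r)\rceil+2$. Then $n\to\infty$ and $n\le Ar^2+3$. Let $Y^*=\max_{0\le t<n}Y_t$, attained first at time $s$. Lemma~\ref{L.shock}(ii) gives
\[
\P(Y^*+1>e^r)\ge1-e^{-A}-(A+1)\eta(r).
\]
By Chebyshev's inequality, $|Y_t-\lambda_t|\le\lambda_t/2+n^2$ for all $0\le t<n$, with probability at least $1-1/(2n)$. For large $r$ we have $e^r-1\ge4n^2$. Consequently the event
\[
E=\Big\{\nu_n=x,\quad Y^*+1>e^r,\quad\max_{0\le t<n}\lambda_t\le3Y^*,\quad\lambda_s\ge(Y^*+1)/4\Big\}
\]
has probability at least $\mu/2$ for large $r$.

Fix $\nu_0$. In each path $(X_0,\dots,X_{n-1})$ belonging to $E$, increase $Y_s$ by one. This map is injective, since $s$ becomes the unique time of the maximum. It changes $\nu_t$, for $s<t\le n$, by
\[
\delta_t=a^{t-1-s}\,b\log\frac{Y^*+2}{Y^*+1},\qquad0<|\delta_t|\le\frac{|a|^{t-1-s}}{Y^*+1}.
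\]
Since $|e^\delta-1|\le2|\delta|$ for $|\delta|\le1$, it multiplies \eqref{pmf} by
\[
\frac{\lambda_s}{Y^*+1}\prod_{s<t<n}\exp\big(Y_t\delta_t-\lambda_t(e^{\delta_t}-1)\big)
\ge\frac14\exp\Big(-\frac7{1-|a|}\Big)=:c_1 .
\]
Summing over paths and integrating over $\nu_0$ gives $\P(0<|\nu_n-x|<e^{-r})\ge c_1\mu/2$. By stationarity the left-hand side tends to zero as $r\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) Take two versions of the process which are independent up to time $0$. For $1\le t<n$, drive them by the same $(N_t,Z_t)$. For $t\ge n$, use the same covariates and couple the counts maximally at each step. The second version is independent of the past of the first one up to time $0$. Hence $\beta^X(n)\le\P(Y_t\ne Y_t'\text{ for some }t\ge n)$.

By \eqref{contr} and Markov's inequality for the $p$th moment, $\P(|\nu_n-\nu_n'|>\kappa^{n/2})\le C\kappa^{pn/2}$. Suppose that $|\nu_n-\nu_n'|\le\kappa^{n/2}$ and that the counts agree at times $n,\dots,t-1$. Then $|\nu_t-\nu_t'|\le|a|^{t-n}\kappa^{n/2}\le\kappa^{t/2}$. We use the bound
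$d_{TV}(\mathrm{Pois}(\lambda),\mathrm{Pois}(\lambda'))\le|\sqrt\lambda-\sqrt{\lambda'}|$; see \citet[formula~(5)]{Roo03}. If in addition $\nu_t\le1+\epsilon t$, with $\epsilon$ from Lemma~\ref{L.growth}, the conditional probability of $Y_t\ne Y_t'$ is at most
\[
\tfrac12\,e^{(2+\epsilon t)/2}\kappa^{t/2}\le2\kappa^{t/4}.
\]
Sum over the time $t\ge n$ of the first disagreement and apply Lemma~\ref{L.growth}.

\medskip
Parts (ii) and (iii) are trivial if $U_0$ is bounded, so we assume that it is not. It suffices to prove them for large $n$, since the coefficients are monotone and the constants can be adjusted.

\medskip
(ii) For atoms $z$ of $Z_0$, put $w(y,z)=2\log(1+y)-\log\P(Z_0=z)$. Then $\sum_{y,z}e^{-w(y,z)}\le2$. By (A2) and Lemma~\ref{L.growth} we can fix a finite $h_0>\E w(X_0)$. At most $2^ne^{h_0n}$ paths of length $n$ satisfy $\sum_tw(y_t,z_t)\le h_0n$. Let $D_n$ be the set of values of $\sum_{u=0}^{n-1}a^{n-1-u}W_u$ on these paths. By \eqref{iter} and the ergodic theorem,
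\[
\P(\nu_n-a^n\nu_0\in D_n)\to1 .
\]
Choose $K$ from Lemma~\ref{L.anti} with $h=h_0+\log2$. Apply Lemma~\ref{L.shock}(iii) with $m=n$ and $I=\{n,n+1,\dots\}$. As $\E U_0<\infty$, we have $\bar q\to0$ and $\P(G)=(1+o(1))\bar q$. The event $G$ depends only on $(Z_t)_{t\ge n}$, so it is independent of $(\nu_0,\nu_n)$. Consider the test
\[
\Psi=\1_G\,\1\big\{\dist(\widehat\nu-a^n\nu_0,D_n)\le e^{-Kn}\big\},
\]
where $\nu_0$ is computed from the past, and $G$ and $\widehat\nu$ from the future. Then
\begin{align*}
\E\Psi&\ge\P(G)\,\P(\nu_n-a^n\nu_0\in D_n)-\bar q\,\eta(Mn)=(1-o(1))\,\bar q,\\
\widetilde\E\Psi&\le\P(G)\,\sup_x\P\big(\dist(\nu_n,x+D_n)\le2e^{-Kn}\big)+\bar q\,\eta(Mn)=o(\bar q).
\end{align*}
By \eqref{test} and \eqref{sum}, $\beta^X(n)\ge\bar q/2\ge cR(Cn)$ for large $n$.

\medskip
(iii) We first list the likely contributions of the unobserved variables. Since $\E(1+|Q_0|)^p<\infty$, Markov's inequality gives $h_1$ such that
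\begin{equation}\label{typ}
\sum_{-2n<u<3n}\log(1+|Q_u|)\le h_1n
\end{equation}
fails with probability at most $e^{-n}$. As $\sum_{k\in\Z}(1+|k|)^{-2}\le3$, at most $3^{5n}e^{2h_1n}$ integer strings satisfy \eqref{typ}. Let $S_n$ be the set of all values of $\sum_{u=i}^ja^{n-1-u}Z_u$, for $-2n<i\le j<3n$, on these strings. Fix $h_2>\E L_0$. Let $D_n$ now be the set of values of $b\sum_{u=1}^{n-1}a^{n-1-u}L_u$ on strings of counts with $\sum_{u=1}^{n-1}L_u\le h_2n+1$. Both sets have at most $e^{hn}$ elements for some $h$. Choose $K$ from Lemma~\ref{L.anti} with $3h$ in place of $h$, and put $M=8(K+2\chi)$.

Let $I^-=(-2n,-n]\cap\Z$, $I^+=[2n,3n)\cap\Z$, and
\[
\Phi^\pm=\varphi\Big(\max_{u\in I^\pm}L_u-Mn\Big),\qquad
\Phi^0=1-\varphi\Big(\sum_{u=1}^{n-1}L_u-h_2n\Big).
\]
Put $r_n=\E\Phi^-=\E\Phi^+$. The ergodic theorem gives $\E\Phi^0\to1$. Let $s\in I^-$ and $t\in I^+$ be the first times at which the two maxima are attained, and define
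\[
A=a^{n-s}L_s+b\sum_{u=s}^{0}a^{n-1-u}L_u,\qquad
B=a^{n-t}L_t-b\sum_{u=n}^{t-1}a^{n-1-u}L_u .
\]
The pair $(\Phi^-,A)$ is a function of $(Y_u)_{u\le0}$, and $(\Phi^+,B)$ is a function of $(Y_u)_{u\ge n}$. By \eqref{iter},
\begin{align*}
A&=\nu_n-\sum_{u=s}^{n-1}a^{n-1-u}Z_u-b\sum_{u=1}^{n-1}a^{n-1-u}L_u+a^{n-s}(L_s-\nu_s),\\
B&=\nu_n+\sum_{u=n}^{t-1}a^{n-1-u}Z_u+a^{n-t}(L_t-\nu_t).
\end{align*}
Let $E$ be the event that \eqref{typ} holds and that $|L_u-\nu_u|\le e^{-Mn/8}$ for all $u\in I^-\cup I^+$ with $L_u>Mn$. Lemma~\ref{L.shock}(i) gives $\P(E^c)\le Ce^{-cn}$. On $E$, the last term in $A$ is at most $e^{-Kn}$ in modulus if $\Phi^->0$, and so is the last term in $B$ if $\Phi^+>0$. We use the test
\[
\Psi=\Phi^-\Phi^+\,\1\big\{\dist(B-A,S_n+D_n)\le2e^{-Kn}\big\}.
\]
On $E$ we have $\Psi\ge\Phi^-\Phi^0\Phi^+$. Applying Lemma~\ref{L.dec} with $k=n$ and then with $k=-n$, we obtain
\[
\E\Psi\ge(1-o(1))\,r_n^2-Ce^{-cn}.
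\]
Next fix $x\in\R$. On $E\cap\{\Phi^+>0\}$, the inequality $\dist(B-x,S_n+D_n)\le2e^{-Kn}$ implies that $\nu_n$ is within $3e^{-Kn}$ of the set $x+S_n+D_n-S_n$. This set has at most $e^{3hn}$ elements. Lemma~\ref{L.dec} with $k=n$ and Lemma~\ref{L.anti} give, uniformly in $x$,
\[
\E\big[\Phi^+\1\{\dist(B-x,S_n+D_n)\le2e^{-Kn}\}\big]\le o(1)\,r_n+Ce^{-cn}.
\]
Hence $\widetilde\E\Psi\le o(1)\,r_n^2+Ce^{-cn}$.

Finally, apply Lemma~\ref{L.shock}(ii) with $I=\{2n-1,\dots,3n-3\}$ and the constant level $(M+1)n$. Here $\bar q=(n-1)\,q((M+1)n)\to0$, since $\E U_0<\infty$. Thus $r_n\ge(1-o(1))\,n\,\P(U_0>Cn)$, and \eqref{test} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(i) Take $K=1$ in Lemma~\ref{L.shock}(iii). By \eqref{sum}, $\sum_tq(Mt)=\infty$. For any $A>0$ and $m\ge n$ we can therefore choose $I$ with $A\le\bar q\le A+1$. Then
\[
\P(|\widehat\nu-\nu_n|>e^{-m})\le e^{-A}+(A+1)\,\eta(Mm).
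\]
Letting $m\to\infty$ and then $A\to\infty$, we see that $\nu_n$ is a.s.\ a function of $(X_t)_{t\ge n}$. Since $\nu_1$ is a function of $(X_t)_{t\le0}$, equality holds in \eqref{markov} and in its analogue for $\alpha$.

(ii) The variable $S=\nu_n-a^{n-1}\nu_1$ takes its values in a countable set $D$. If $\nu_1$ is replaced by an independent copy, the difference lies in $D$ with probability zero, by Lemma~\ref{L.atom}. Together with (i), this gives $\beta^X(n)=1$.

Let $0<\epsilon<1/4$ and choose a finite set $F$ with $\P(S\notin F)<\epsilon$. By almost periodicity, the set
\[
\Theta=\{\omega>0\colon\dist(\omega x,\Z)<\epsilon\text{ for all }x\in F\}
\]
has positive lower density. As $\nu_n$ has no atoms, Wiener's lemma gives
$T^{-1}\int_0^T|\E e^{2\pi ik\omega\nu_n}|^2\,d\omega\to0$ for each integer $k\ne0$. Hence there are $\omega_j\in\Theta$ along which all these Fourier coefficients tend to zero. That is, $\omega_j\nu_n\bmod1$ converges in law to the uniform distribution. Put
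\[
A_j=\{\omega_ja^{n-1}\nu_1\bmod1<\tfrac12\},\qquad B_j=\{\omega_j\nu_n\bmod1<\tfrac12\}.
\]
On $A_j\triangle B_j$, either $S\notin F$ or $\omega_j\nu_n$ is within $\epsilon$ of $\frac12\Z$. Thus $\P(B_j)\to1/2$ and $\limsup_j\P(A_j\triangle B_j)\le5\epsilon$. It follows that $\alpha(\sigma(\nu_1),\sigma(\nu_n))\ge1/4-10\epsilon$. Now let $\epsilon\to0$ and use (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
If $\E U_0=\infty$, all the stated properties of $X$ and $U_0$ fail, by Theorem~\ref{T2}. Otherwise apply Theorem~\ref{T1}. We have $R(x)\to0$ and $\int_0^\infty x^{r-2}R(x)\,dx=\E U_0^r/(r(r-1))$. Each of $R(x)$ and $\P(U_0>x)$ decays exponentially if and only if $U_0$ has an exponential moment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
Let $n\ge2$. Start a second solution from an independent copy $\nu_1'$ of $\nu_1$ and drive it by the same $(N_t,Z_t)_{t\ge1}$. Then $\nu_n'$ is stationary and independent of $\nu_1$. We have $\nu_n=H+Z_{n-1}$ and $\nu_n'=H'+Z_{n-1}$, where $(\nu_1,H,H')$ is independent of $Z_{n-1}$. Shifting a density of bounded variation by $x$ changes it by at most $C|x|$ in $L^1$. So the total variation distance between the laws of $(\nu_1,\nu_n)$ and $(\nu_1,\nu_n')$ is at most $\E\min\{1,C|\nu_n-\nu_n'|\}\le C\kappa^{pn}$. Now apply \eqref{markov}.
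\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
Choose positive integers $k_1<k_2<\cdots$ such that $\epsilon_n\le8^{-j}$ for $n\ge k_j$. Let $\P(Z_0=-2k_{j+1}^2)=2^{-j}k_{j+1}^{-2}$ for $j\ge1$, and put the remaining mass at zero. Then $\E|Z_0|=2$, and (A1) to (A3) hold. For large $j$ and $k_j\le n<k_{j+1}$, Theorem~\ref{T1}(ii) gives
\[
\beta^X(n)\ge c\,R(k_{j+1}^2)\ge c\,2^{-j}\ge c\,4^j\epsilon_n .
\]
With $C$ from Theorem~\ref{T1}(iii), put $n_j=\lfloor k_{j+1}^2/C\rfloor$. For large $j$ we have $n_j\ge\max\{k_j,j^2/(2C)\}$ and $n_j\P(U_0>Cn_j)\ge2^{-j}/(2C)$. Hence $\beta^Y(n_j)\ge c\,4^{-j}\ge c\,2^j\epsilon_{n_j}$ for large $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
We may assume that $U_0$ is unbounded and that $n$ is large. We first show that $Y_0$ is not independent of $\nu_0\bmod1$. A Poisson mixture determines its mixing distribution. So independence would make $\nu_0$ independent of $\nu_0\bmod1$, which would then be constant. This contradicts Lemma~\ref{L.atom}. Consequently there are integers $y$ and $k$ such that
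\[
H=\big(\1\{Y_0=y\}-\P(Y_0=y)\big)\,e^{2\pi ik\nu_0}
\]
satisfies $\E H\ne0$.

Let $M=8(1+\chi)$ and $\Phi=\varphi(\sup_{t\ge n}(L_t-Mt))$. If $\Phi>0$, let $\sigma$ be the first $t\ge n$ with $L_t>Mt$, and put $\Xi=\Phi\exp(2\pi ik\,a^{-\sigma}L_\sigma)$. Otherwise put $\Xi=0$. By \eqref{iter} and our assumptions, $a^{-t}\nu_t-\nu_0$ is an integer for all $t\ge0$. By Lemma~\ref{L.shock}(i), outside an event of probability $Ce^{-cn}$ we have $|a|^{-\sigma}|L_\sigma-\nu_\sigma|\le e^{-n}$ whenever $\Phi>0$. Thus $\E|\Xi-\Phi e^{2\pi ik\nu_0}|\le Ce^{-cn}$.

The covariance of two real variables bounded by one is at most four times the strong mixing coefficient between them. Applying this to the real and imaginary parts of $\Xi$, and then using Lemma~\ref{L.dec}, we get
\[
8\,\alpha^Y(n)\ge|\E[H\Phi]|-Ce^{-cn}\ge|\E H|\,\E\Phi-Ce^{-cn}.
\]
It remains to bound $\E\Phi$. We have $\Phi=1$ if $\max\{L_{t+1},L_{t+2}\}>4Mt$ for some $t\ge n$. Choose $I\subset\{n,n+1,\dots\}$ such that $\bar q=\sum_{t\in I}q(4Mt)$ lies between $\min\{1,\sum_{t\ge n}q(4Mt)\}$ and $2$. For large $n$, Lemma~\ref{L.shock}(ii) and \eqref{sum} give $\E\Phi\ge\bar q/4\ge c\min\{1,R(Cn)\}$.
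\end{proof}

\end{document}
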